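\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\EE}{\mathbf E}
\newcommand{\eps}{\varepsilon}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{Recovering distributional drift vector fields of multi-dimensional diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One trajectory $(X_t:0\le t\le T)$ of the equation
$$dX_t=b(X_t)dt+dW_t$$
in dimension $d\ge2$ is observed. The periodic vector field $b$ is only known to lie in a ball of the H\"older--Zygmund space $C^s$, where $s$ may be negative. For every $s>-1/2$ and every $d$, all wavelet coefficients of $b$ are shown to be simultaneously estimable with error $T^{-1/2}$, up to logarithmic factors. This gives the minimax rates in all Besov norms, adaptively and up to such factors, for classes that include all bounded measurable drifts and drifts that are not functions. The threshold is sharp: for $s\le-1/2$ not even the mean of $b$ can be estimated uniformly consistently. For $s>-1/2$, the entropy and other smooth integral functionals of the invariant density are also estimated at the nearly parametric rate. The estimators use no likelihood. They remove bias to arbitrary order by reading products of local averages of $b$ off short bridges of the path.
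\end{abstract}

\tableofcontents

\section{Introduction}

Let $W$ be a Brownian motion in $\R^d$, $d\ge2$, let $b$ be a one-periodic vector field, and suppose that the solution of
\begin{equation}\label{sde}
dX_t=b(X_t)dt+dW_t,\qquad X_0=x_0,
\end{equation}
is observed up to time $T$. A guiding principle for this model is that the trajectory says about as much on $b$ as an observation of $b$ in Gaussian white noise of level $T^{-1/2}$. In white noise, each coefficient of $b$ in an orthonormal basis is known with error $T^{-1/2}$, whatever the dimension and however rough $b$ is. We determine for which regularities a diffusion has this property, up to logarithms.

For $d=1$, local time gives access to very general coefficients \cite{K04,VZ05}. For $d\ge2$ the theory has been developed for smooth drifts. Convergence rates were obtained in \cite{DR07,Sch13,S15,S16,GR22}, and Dalalyan and Rei\ss\ \cite{DR07} proved local asymptotic equivalence with white noise for sufficiently smooth gradient fields. The closest work is that of Nickl and Ray \cite{NR20}. For general periodic vector fields they showed that a Gaussian posterior mean is nearly optimal in supremum norm if $d\le4$. They also showed that it converges at rate $T^{-1/2}$, with an efficient Gaussian limit, in Besov spaces of order below $-d/2$. The latter result needs $d\le3$ and more than $3d/2-1$ derivatives of $b$. Giordano and Ray \cite{GR25} treat smooth functionals of reversible diffusions in any dimension, with more than $d$ derivatives in the case of Gaussian priors. Deo \cite{D22} treats linear functionals of the invariant measure.

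Equation (\ref{sde}) itself needs far less. It is well posed for every distribution $b\in C^s$ with $s>-1/2$ \cite{FIR17,ZZ17,PZ23}. Below that value one has in general to supply further data in addition to $b$ \cite{DD16,CC18}. We know of no convergence rates for estimating such drifts when $d\ge2$. One obstacle is that Girsanov's formula contains $\int|b(X_t)|^2dt$, which has no meaning. A second is present even for bounded drifts. The field
\begin{equation}\label{wave}
b(x)=K^{-s}(\sin2\pi Kx_2,\ \cos2\pi Kx_2,\ 0,\dots,0)
\end{equation}
is bounded in $C^s$ and has no frequencies below $K$. Its invariant density is correlated with $b_1$, however, and $X^1$ moves with average speed of order $K^{-1-2s}$. Least squares over frequencies below $K/2$ mistakes this for a constant drift. To bring that bias down to $T^{-1/2}$ one must account for frequencies up to $T^{1/(4s+2)}$. Yet for $d\ge3$ the path misses most cubes of side much smaller than $T^{-1/(d-2)}$. When $d>4s+4$ one thus has to correct for components of $b$ at scales where the path has explored almost none of the torus. In related regression problems with unknown sampling weights, a bias of this kind cannot be removed, and low smoothness forces polynomially slower rates \cite{RR97,RTLV09}.

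We prove that for a diffusion it can be removed. For all $d\ge2$ and $s>-1/2$, Theorem \ref{main} recovers $b$ at rate $T^{-1/2}$, up to logarithms, in the norm of $C^{-d/2}$. Theorem \ref{rates} deduces adaptive, nearly minimax rates in every Besov norm. Theorem \ref{sharp} shows that uniform consistency fails at $s=-1/2$. Theorem \ref{entropy} gives the nearly parametric rate for non-linear functionals of the invariant density. These results concern rates only. We obtain no limit distributions, the powers of $\log T$ are not optimised, and the estimators are not intended as practical algorithms.

The proofs use the fact that, wherever the path goes, it samples its immediate neighbourhood at every scale. On a short time interval the bias of a local estimator is a power series in $b$. Each term is an average of products of local averages of $b$, taken at nearby points. We estimate such a product from consecutive bridges of the path, each of which measures one factor. The new estimator has a bias of its own, of the same form but of higher degree, so the procedure can be repeated. The main task is to find a class of polynomials that is closed under this step and whose members can all be estimated with nearly bounded variance.

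Removing bias by multilinear statistics is the idea of higher-order influence functions \cite{RLTV08}, where the factors come from independent observations. Indexing singular integrals by trees of dyadic scales is standard in renormalisation theory, see the appendix of \cite{HQ18}. That bridges determine a drift only up to Doob transforms is known from the theory of reciprocal processes \cite{RT05}. It is the reason why low frequencies are treated separately below. Heat kernel bounds like those in the Appendix are known \cite{ZZ17,PZ23}; we derive them in the form we need.

\section{Main results}

\subsection{Basic notation and definitions}

Let $\T^d=\R^d/\Z^d$ and let $(\Phi_{l,i})$ be the periodised tensor Meyer wavelet basis of $L^2(\T^d)$, see Chapter 4 of \cite{GN16}. Level $l\ge0$ consists of order $2^{ld}$ trigonometric polynomials with frequencies of order $2^l$, and level $0$ includes the constant. One has $\|\Phi_{l,i}\|_{L^1}\le C2^{-ld/2}$ and $\sum_i|\Phi_{l,i}|\le C2^{ld/2}$. The norm of the Besov space $B^\gamma_{pq}$ is the $\ell^q$-norm over $l$ of $2^{l(\gamma+d/2-d/p)}\|(\langle b,\Phi_{l,i}\rangle)_i\|_{\ell^p}$. For $s\in\R$ we put $C^s=B^s_{\infty\infty}$, so that
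$$\|b\|_{C^s}=\sup_{l,i}2^{l(s+d/2)}|\langle b,\Phi_{l,i}\rangle|,\qquad \Theta_s(B)=\{b:\|b\|_{C^s}\le B\}.$$
Since $L^p\subset C^{-d/p}$, the range $s>-1/2$ covers all drifts in $L^p$ with $2d<p\le\infty$.

A \emph{bump of scale $h$ at $x$} is a smooth vector field $\psi$ on $\R^d$, supported in the ball $B(x,h)$, with $|\psi|\le h^{-d}$ and $|\nabla\psi|\le h^{-d-1}$. For $h\le1$ it satisfies $\sum_i|\langle\psi,\Phi_{l,i}\rangle|\le C2^{ld/2}\min(1,2^{-l}/h)$. Hence
\begin{equation}\label{pair}
|\langle b,\psi\rangle|\le C\|b\|_{C^s}h^s,\qquad -1<s<0,\quad h\le1.
\end{equation}
We fix a smooth radial probability density $k$ supported in the unit ball and write $k_h=h^{-d}k(\cdot/h)$. The density of $N(0,tI_d)$ is denoted by $p_t$.

\subsection{Diffusions with periodic distributional drift}

\begin{proposition}\label{law}
Let $s>-1/2$ and $b\in\Theta_s(B)$, and let $b^{(m)}$ be the wavelet series of $b$ truncated at level $m$. The transition densities of (\ref{sde}) with drift $b^{(m)}$ converge pointwise to those of a continuous Markov process. Modulo $\Z^d$, its transition density is at most $Ct^{-d/2}$ for $t\le1$ and lies in $[1/C,C]$ for $t\ge1$, where $C=C(d,s,B)$. There is a unique invariant density $\mu_b$ on $\T^d$, with values in $[1/C,C]$, and $\mu_{b^{(m)}}\to\mu_b$ uniformly.
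\end{proposition}

A proof is given in the Appendix. The limit process is the usual solution of (\ref{sde}), and we denote its law by $P_b$. All results hold for any starting point $x_0$.

\subsection{Convergence rates for the drift}

\begin{theorem}\label{main}
Let $d\ge2$ and $s>-1/2$. There exist $A=A(d,s)$ and estimators $\hat b_T$, which use only the values of $(X_t:0\le t\le T)$ on a grid of mesh at least $T^{-A}$, such that for every $B>0$ and all large $T$,
$$\sup_{b\in\Theta_s(B)}P_b\Big(\sup_{l,i}|\langle\hat b_T-b,\Phi_{l,i}\rangle|>\frac{(\log T)^A}{\sqrt T}\Big)\le\frac1T.$$
The coefficients of $\hat b_T$ vanish for $2^l>T^{1/(d-1)}$.
\end{theorem}

The supremum over $l,i$ is the norm $\|\hat b_T-b\|_{C^{-d/2}}$. Stronger norms are handled by thresholding, as in \cite{DJKP95}. Fix $s_0>-1/2$ and take $\hat b_T$ and $A$ from Theorem \ref{main} with $s=s_0$. Define $\tilde b_T$ by deleting all coefficients of $\hat b_T$ of modulus at most $2(\log T)^A/\sqrt T$.

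\begin{theorem}\label{rates}
Let $s\ge s_0$, $\gamma<s$, $B>0$ and $1\le p,q\le\infty$, and put
$$r_T=T^{-\min\{\frac12,\frac{s-\gamma}{2s+d}\}}.$$
Then, as $T\to\infty$,
$$\sup_{b\in\Theta_s(B)}P_b\big(\|\tilde b_T-b\|_{B^\gamma_{pq}}>(\log T)^{A+2}r_T\big)\to0.$$
Conversely, for some $c>0$, with the infimum over all estimators based on $(X_t:0\le t\le T)$,
$$\liminf_{T\to\infty}\inf_{\bar b}\sup_{b\in\Theta_s(B)}P_b\big(\|\bar b-b\|_{B^\gamma_{pq}}\ge cr_T\big)>0.$$
\end{theorem}

For $s>0$ the choice $B^0_{\infty1}$ gives the rate $T^{-s/(2s+d)}$ in supremum norm. For a drift that is merely bounded and measurable, the rate in $H^{-\rho}$, $\rho>0$, is $T^{-\min(1/2,\rho/d)}$. Both statements hold in all dimensions, up to logarithms.

The exponent $1/2$ in Theorem \ref{main} does not deteriorate as $s\downarrow-1/2$. At the endpoint the problem has no solution, even if the drift is known to be smooth.

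\begin{theorem}\label{sharp}
Let $d\ge2$, $s\le-1/2$ and $B>0$. There is $c>0$ such that for every $T$ and every estimator $\hat m$ based on $(X_t:0\le t\le T)$,
$$\sup_{b\in\Theta_s(B)\cap C^\infty}P_b\Big(\Big|\hat m-\int_{\T^d}b_1\Big|\ge c\Big)\ge\frac12.$$
\end{theorem}

The reason is that oscillations of type (\ref{wave}), superposed over many scales, can then confine the particle to half of the torus for as long as one likes.

\subsection{Inference on the invariant measure}\label{invsec}

\begin{theorem}\label{entropy}
Let $d\ge2$, $s>-1/2$, $B>0$ and $\Psi\in C^\infty(0,\infty)$. There exist $A'=A'(d,s)$ and estimators $\hat\Psi_T$ such that, as $T\to\infty$,
$$\sup_{b\in\Theta_s(B)}P_b\Big(\Big|\hat\Psi_T-\int_{\T^d}\Psi(\mu_b(x))dx\Big|>\frac{(\log T)^{A'}}{\sqrt T}\Big)\to0.$$
\end{theorem}

The choice $\Psi(u)=-u\log u$ gives the entropy. In general $\mu_b$ has only smoothness $\alpha=s+1$. From $T$ independent draws of such a density with $\alpha<d/4$, even $\int\mu^2$ can only be estimated at rate $T^{-4\alpha/(4\alpha+d)}$ \cite{BR88,BM95}. In high dimensions one trajectory is therefore much more informative than an independent sample.

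\section{Proofs of main results}

For Theorems \ref{main} and \ref{entropy} we may assume $-1/2<s<0$, and we put $\kappa=s+1/2>0$. Given a small $\eps>0$, we write $a\lesssim a'$ if $a\le C(\log(1/\eps))^Ca'$. Thus \emph{logarithmic factors are suppressed}. The exponent depends only on $d$, $s$ and the integer $N$ below.

\subsection{Localisation and a key proposition}

On a small cube the rescaled drift is small. Let $\mathcal B_\eps$ be the set of smooth periodic vector fields $\beta$ on $\R^d$, of any period, such that
\begin{equation}\label{class}
|\langle\beta,\psi\rangle|\le\eps h^s\quad\text{for all bumps $\psi$ of scale }h\le1/\eps.
\end{equation}
Write $E^z_\beta$ for expectation under the diffusion with drift $\beta$ started at $z$, and put $\theta=k*\beta$. The next result says that one short piece of path gives an almost unbiased estimate of $\theta(x)$, if a preliminary estimate $\vartheta$ of $\theta$ is available. The error in $\vartheta$ enters only with a factor $\eps$.

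\begin{proposition}\label{key}
Let $N\in\mathbb N$ and let $\eps$ be small enough. There exist $R\lesssim1$ and a power of two $1\le\tau_0\lesssim1$ with the following property, where $\|\cdot\|$ is the norm of $L^2(B(0,R))$. For $x\in[0,1]^d$ and $\vartheta\in L^2(B(0,R))$ there are jointly measurable $\R^d$-valued statistics $S(x,\vartheta)$, using the path on a dyadic grid in $[0,\tau_0]$ of mesh at least $\eps^C$, such that for all $\beta\in\mathcal B_\eps$ and $z\in[0,1]^d$,
\begin{gather*}
E^z_\beta|S(x,\vartheta)|^2\lesssim1,\\
|E^z_\beta S(x,\vartheta)-\theta(x)-G(\vartheta-\theta)|\lesssim\eps^N+\min(\eps\|\vartheta-\theta\|,\|\vartheta-\theta\|^2).
\end{gather*}
Here $G=G_{\beta,z,x}$ is a linear map of norm $\lesssim\eps$ that does not depend on $\vartheta$.
\end{proposition}

The proof occupies Section \ref{bias}.

\subsection{Proof of Theorem \ref{main}}\label{pfmain}

For $2^l>T^{1/(d-1)}$ we have $|\langle b,\Phi_{l,i}\rangle|\le BT^{-1/2}$, so these coefficients can be estimated by zero. The others are shared by $b^{(m)}\in\Theta_s(B)$ for large $m$. Our estimator uses finitely many values of $X$. By Proposition \ref{law} and Scheff\'e's lemma, their law under $b^{(m)}$ converges in total variation to their law under $b$. We may therefore assume that $b$ is smooth.

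Let $\ell_0$ be the largest power of two not exceeding $T^{-1/(2d)}$. Let $\ell$ be a power of two with $c_0T^{-1/(d-1)}\le\ell\le\ell_0$, where $c_0$ is chosen in Step 3. Put $\eps=\sqrt\ell$ and $N=8d$, so that $\eps^N\le T^{-2}$ and $\log(1/\eps)$ is of order $\log T$. The process $\ell^{-1}X_{\ell^2t}$ has drift $\beta=\ell b(\ell\,\cdot)$. By (\ref{pair}), $\beta$ and its translates lie in $\mathcal B_\eps$ for large $T$, because $CB\ell^{1+s}\le\eps$.

\smallskip\noindent\emph{Step 1: splitting the data.}
From $[0,T]$ take $2N\lceil\log T\rceil^2$ intervals with integer endpoints, called epochs. They have a common length $T'\gtrsim T$, and each is preceded by a gap of that length. By Proposition \ref{law} and Doeblin's argument we may treat the epochs, modulo $\Z^d$, as initial pieces of independent stationary trajectories of infinite length. This costs $O(e^{-\sqrt T})$ in total variation.

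Cut each trajectory into blocks of duration $\tau=\tau_0\ell^2$, and cut $\T^d$ into cubes of side $\ell$. Assign each block to the cube in which it starts. Fix a cube, and let $Y$ count its blocks starting in $[j+1,j+2)$. Conditionally on the past at time $j$, Proposition \ref{law} gives
$$EY\ge c\ell^d/\tau,\qquad EY^2\le EY\Big(1+C\sum_{1\le i\le1/\tau}\ell^d(i\tau)^{-d/2}\Big)\lesssim EY.$$
So $Y\ge1$ with conditional probability $\gtrsim\ell^{d-2}$. Apply Chernoff's bound along even $j$, and note that $T\ell^{d-2}\ge cT^{1/(d-1)}$. Outside an event of probability $O(e^{-T^{c}})$, every cube receives in every epoch at least
$$n=\lfloor T\ell^{d-2}(\log T)^{-C_1}\rfloor$$
blocks, where $C_1=C_1(d,s)$. We use the first $n$ blocks of each cube. In the following calculations we take them from the infinite trajectories.

\smallskip\noindent\emph{Step 2: iteration.}
We work on the rescaled torus $\ell^{-1}\T^d$, where the cubes have side one. Put $\vartheta_0=0$. For $x$ in a cube $Q$, let $\vartheta_{j+1}(x)$ be the average of $S(x,\vartheta_j)$ over the $n$ blocks of $Q$ in epoch $j+1$, after translating $Q$ to $[0,1)^d$. Proposition \ref{key} and the Markov property give
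\begin{equation}\label{step}
\vartheta_{j+1}(x)-\theta(x)=M(x)+\bar G_x(\vartheta_j-\theta)+\mathrm{rem}(x).
\end{equation}
Here $M(x)$ is an average of $n$ martingale differences with conditional variances $\lesssim1$. The map $\bar G_x$ has norm $\lesssim\eps$, acts on the ball of radius $R$ around the corner of $Q$, and depends on epoch $j+1$ only. The remainder obeys the bound in Proposition \ref{key}. Hence $a_j=\sup_x(E|\vartheta_j(x)-\theta(x)|^2)^{1/2}$ satisfies $a_0\lesssim\eps$ and $a_{j+1}\lesssim n^{-1/2}+\eps a_j$. It follows that
\begin{equation}\label{aj}
a_j\lesssim n^{-1/2},\qquad N\le j\le2N.
\end{equation}

Now let $\ell=\ell_0$, so that $n\gtrsim\ell^{-d}$, and put $e_j=\sup_{\|f\|_{L^2}\le1}E|\langle f,\vartheta_j-\theta\rangle|$. Test (\ref{step}) against such an $f$. Different cubes use different blocks, so
$$E\langle f,M\rangle^2\lesssim n^{-1}\sum_Q\|f\|^2_{L^1(Q)}\le n^{-1}.$$
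The second term becomes $\langle f',\vartheta_j-\theta\rangle$ with $f'$ independent of $\vartheta_j$. Each point lies in $\lesssim1$ of the balls, so $\|f'\|_{L^2}\lesssim\eps$. For the remainder use $\|f\|_{L^1}\le\ell^{-d/2}$. Altogether,
$$e_{j+1}\lesssim n^{-1/2}+\eps e_j+\ell^{-d/2}(a_j^2+\eps^N).$$
Since $e_N\le\ell^{-d/2}a_N\lesssim1$, this and (\ref{aj}) give
\begin{equation}\label{ej}
e_{2N}\lesssim n^{-1/2}\qquad(\ell=\ell_0).
\end{equation}

\smallskip\noindent\emph{Step 3: wavelet coefficients.}
On $\T^d$ put $\hat\theta_\ell=\ell^{-1}\vartheta_{2N}(\cdot/\ell)$. After rescaling, (\ref{aj}) and (\ref{ej}) imply
$$E|\langle f,\hat\theta_\ell-k_\ell*b\rangle|\lesssim\frac{\|f\|_{L^1}}{\sqrt{T\ell^d}},\qquad E|\langle f,\hat\theta_{\ell_0}-k_{\ell_0}*b\rangle|\lesssim\frac{\|f\|_{L^2}}{\sqrt T}.$$
Given $(l,i)$, take $\ell=\min(\ell_0,c_02^{-l})$. Here $c_0$ is a power of two so small that the Fourier transform of $k_\ell$ exceeds $1/2$ on a ball twice as large as one containing the spectrum of $\Phi_{l,i}$. Division by this transform gives $f$ with $k_\ell*f=\Phi_{l,i}$, $\|f\|_{L^2}\le2$ and $\|f\|_{L^1}\le C2^{-ld/2}$. By the last display, $\langle f,\hat\theta_\ell\rangle$ estimates $\langle b,\Phi_{l,i}\rangle$ with mean absolute error $\lesssim T^{-1/2}$.

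The epochs provide $\lceil\log T\rceil^2$ independent copies of this estimator, and we take their coordinatewise median. By Markov's and Hoeffding's inequalities its error is $\lesssim T^{-1/2}$ outside an event of probability $de^{-(\log T)^2/8}$. A union bound over the $O(T^2)$ coefficients completes the proof. Constants depending on $B$ are absorbed by one more factor $\log T$. \qed

\subsection{Proof of Theorem \ref{rates}}

Let $\lambda=(\log T)^A/\sqrt T$. Suppose all coefficients of $\hat b_T-b$ are bounded by $\lambda$. Then those of $\tilde b_T-b$ are bounded by $3\min(\lambda,|\langle b,\Phi_{l,i}\rangle|)$. Each level therefore contributes to the $B^\gamma_{\infty1}$-norm at most
$$3\cdot2^{l(\gamma+d/2)}\min(\lambda,B2^{-l(s+d/2)})\le C(\log T)^Ar_T.$$
There are $O(\log T)$ levels with $2^l\le T^{1/(d-1)}$. The others contribute at most $CT^{-(s-\gamma)/(d-1)}\le Cr_T$ in total. Since $B^\gamma_{\infty1}$ embeds into $B^\gamma_{pq}$, the upper bound follows.

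For the lower bound let $2^l$ be of order $T^{1/(2s+d)}$. Consider the smooth drifts whose first component is $c2^{-l(s+d/2)}\sum_i\pm\Phi_{l,i}$ and whose other components vanish. For small $c$ they lie in $\Theta_s(B)$. By Girsanov's theorem their mutual Kullback--Leibler divergences are at most $Cc^2T2^{-2ls}\le C'c^22^{ld}$. The Varshamov--Gilbert lemma selects $\exp(c'2^{ld})$ of them that are separated in $B^\gamma_{1\infty}$ by a multiple of $2^{-l(s-\gamma)}$. Fano's lemma (see Section 6.3 of \cite{GN16}) gives the lower bound $T^{-(s-\gamma)/(2s+d)}$. Two constant drifts at distance $T^{-1/2}$ give the lower bound $T^{-1/2}$. \qed

\subsection{Proof of Theorem \ref{sharp}}

It suffices to treat $s=-1/2$. We take $x_0=0$; otherwise translate the construction. For integers $L,K$ put $K_j=2^jK$ and
$$g(u)=\sum_{j=1}^LK_j^{1/2}\sin2\pi K_ju,\qquad V(u)=\sum_{j=1}^LK_j^{-1/2}\sin2\pi K_ju.$$
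With $a(u)=-\eta\sin2\pi u$, define $b^0(x)=(a(x_1)g(x_2),\eta V'(x_2),0,\dots,0)$. Each wavelet level meets a bounded number of the frequencies $K_j$. Hence $\|b^0\|_{C^{-1/2}}\le B/2$ for some $\eta>0$ independent of $L$ and $K$.

Fix $L$ and let $K\to\infty$. The mean $\bar g$ of $g$ under the density proportional to $e^{2\eta V}$ tends to $\eta L$, because $\int g=0$ and $\int gV=L/2$. The equation $\frac12w''+\eta V'w'=g-\bar g$ has a $1/K$-periodic solution with $w(0)=0$. Integrating twice shows that $\|w\|_\infty=O(K^{-3/2})$.

We use a perturbed test function, as in \cite{PSV77}. Let $\lambda=\eta^2L/(4\pi)$ and $F(u)=\exp(\lambda(1-\cos2\pi u))$, and put $U(x)=F(x_1)-(aF')(x_1)w(x_2)$. Then $U=F(x_1)+o(1)$, and
$$\tfrac12\Delta U+b^0\cdot\nabla U=\big(\tfrac12F''+\bar gaF'\big)(x_1)+O(K^{-1}).$$
For large $K$ we have $\frac12F''+\bar gaF'\le2\pi^2\lambda(1-2\lambda\sin^22\pi u)F$. For $|u|\le1/4$ this is at most $33\lambda$, since $1-\cos2\pi u\le\sin^22\pi u$ there. Let $\sigma$ be the first time that $|X^1_t|=1/4$. Dynkin's formula gives
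$$e^\lambda P_{b^0}(\sigma\le T)\le1+33\lambda T+o(1).$$
Choosing first $L$ and then $K$ large makes this probability arbitrarily small.

Fix a smooth periodic $\varphi$ that vanishes on $[-1/4,1/4]$, has integral $2c>0$, and satisfies $\|\varphi(x_1)\|_{C^{-1/2}}\le B/2$. Let $b^1$ be $b^0$ with $\varphi(x_1)$ added to its first component. The solutions for $b^0$ and $b^1$ agree until $\sigma$, so their laws on $[0,T]$ are arbitrarily close in total variation. The means of the first components of $b^0$ and $b^1$ differ by $2c$, and the claim follows. \qed

\section{Higher-order bias correction for diffusions}\label{bias}

Throughout this section $\beta\in\mathcal B_\eps$, and $q_t$ is the corresponding transition density on $\R^d$. A \emph{scale} is a power of two between $\eps^C$ and $(\log(1/\eps))^C$. A \emph{sum} has $\lesssim1$ terms, each involving a bounded number of points. An error is \emph{negligible} if it can be made $O(\eps^{N'})$ for any prescribed $N'$ by enlarging the constants. Each construction below is applied a bounded number of times, and the constants in its output depend only on those in its input. We write $\EE$ for expectation over auxiliary random variables. Their law never depends on $\beta$.

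\subsection{Diagrams}

Let $r$ be an ultrametric on a finite set $V\cup\{o\}$ whose non-zero values are scales. We call $o$ the root. Enumerate $V$ as $v_1,\dots,v_n$. For $j=1,2$ let $\pi_j(r)$ be the product over $i$ of the $j$-th smallest entry of the list
$$r(v_i,o),\ r(v_i,o),\ r(v_i,v_1),\ \dots,\ r(v_i,v_{i-1}).$$
The root appears twice. The product does not depend on the enumeration. Indeed, the number of factors exceeding $u$ is $\sum_A\min(j,|A|)$, where $A$ runs over those classes of the equivalence relation $r\le u$ that do not contain $o$. Clearly $\pi_j$ is increasing in $r$.

A \emph{chain} with edges $\rho_1,\dots,\rho_n$ is the ultrametric $r(i,j)=\max_{i<m\le j}\rho_m$, $i<j$, on $\{o=0,1,\dots,n\}$. Every $r$ is a chain for a suitable enumeration: list the leaves of its tree of balls, starting from $o$. With $\rho_{n+1}=\infty$, a chain has
\begin{equation}\label{chain}
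\pi_1=\prod_{i\le n}\rho_i,\qquad\pi_2=\rho_1\prod_{i<n}(\rho_i\vee\rho_{i+1})=\prod_{i\le n}\frac{\rho_i^2}{\rho_i\wedge\rho_{i+1}}.
\end{equation}

Random points $(x_v)_{v\in V}$ in $\R^d$ are \emph{$r$-spread about $x_o$} if $|x_u-x_v|\lesssim r(u,v)$ for all $u,v\in V\cup\{o\}$, and their joint density is $\lesssim\pi_1(r)^{-d}$. Two operations preserve this property.

\emph{Restriction.} For $A\subset V$ the points $(x_v)_{v\in A}$ are spread for the restriction $r_A$ of $r$ to $A\cup\{o\}$. To see this, integrate out the other points one at a time, each over a ball around its nearest remaining neighbour. Enumerating $A$ first also shows that
\begin{equation}\label{restr}
\pi_2(r)\lesssim\pi_2(r_A).
\end{equation}

\emph{Gluing.} Let $a\in V\cup\{o\}$, and let $r'$ be an ultrametric on $V'\cup\{a\}$ with root $a$. Setting $r^*(u,v')=r(u,a)\vee r'(a,v')$ extends $r$ and $r'$ to an ultrametric with $\pi_1(r^*)=\pi_1(r)\pi_1(r')$. If the new points are conditionally $r'$-spread about $x_a$, the union is therefore $r^*$-spread. Every point outside $V'$ is at least as far from $v'\in V'$ as $a$ is. This has the following consequence.

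\begin{quote}
(G) Suppose points outside $V'$, possibly including $a$, are discarded, and the remaining points are enumerated in any order. Then the factor of each $v'\in V'$ in $\pi_2$ is at least its factor in $\pi_2(r')$ for the induced enumeration of $V'$.
\end{quote}

For a bump $\psi$ of scale $h$ put $[\psi]=h^{1/2}\langle\beta,\psi\rangle$. By (\ref{class}), $|[\psi]|\le\eps h^\kappa\lesssim\eps$. A \emph{diagram of degree $n=|V|$ at $z$} is a polynomial
$$D(\beta)=\pi_2(r)^{1/2}\,\EE\Big[\xi\prod_{v\in V}[\psi_v]\Big].$$
Here $(x_v)$ is $r$-spread about $z$, each $\psi_v$ is a random bump at $x_v$ with a deterministic scale $h_v$, and the random \emph{weight} $\xi$ satisfies $|\xi|\lesssim1$. Thus $|D(\beta)|\lesssim\eps^n$.

An \emph{atom} of scale $h$ at $x$ is a smooth vector field $g$, supported in $B(x,h)$, such that $|\nabla^jg|\le h^{2-d-j}$ for $j=0,1,2$ and $\Delta g$ is a bump of scale $h$. A diagram is \emph{atomic} if $\psi_v=\Delta g_v$ for atoms $g_v$, and
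\begin{equation}\label{sep}
h_v\vee|x_v-x_u|\le r(v,u)\qquad\text{for all }v\in V,\ u\in V\cup\{o\},\ u\ne v.
\end{equation}

\begin{lemma}\label{atoms}
A diagram of degree $n$ at $z$ is a sum of atomic diagrams of degrees $n-m$, $0\le m\le n$, whose weights are multiplied by $\prod_{j=1}^m\langle\theta,\eta_j\rangle$. The $\eta_j$ are random vector fields with $|\eta_j|\lesssim1$, supported within distance $\lesssim1$ of $z$.
\end{lemma}

\begin{proof}
Let $K_h=k_h*k_h$. By Newton's theorem on radial potentials, $\delta_0-K_h=\Delta\Gamma_h$ with $\Gamma_h=h^{2-d}\Gamma_1(\cdot/h)$. Here $\Gamma_1$ is supported in $B(0,2)$, both $\Gamma_1$ and $\nabla\Gamma_1$ are integrable, and $\Gamma_1-\Gamma_{1/2}$ is smooth. A bump $\psi$ of scale $h$ at $x_v$ decomposes as
$$\psi=\Delta(\Gamma_{h\wedge1}*\psi)+\sum_{h<h'\le1}\Delta\big((\Gamma_{h'}-\Gamma_{h'/2})*\psi\big)+K_1*\psi,$$
where $h'$ runs over powers of two. The last term gives the factor $\langle\theta,k*\psi\rangle$, and in that case we discard the point $x_v$.

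Each other term is $C\Delta g$, with $g$ supported in $B(x_v,3h')$ for some $h'\ge h$. Take $x_v'$ uniform on $B(x_v,h')$ and glue it to $x_v$ at distance $4h'$. For large $C$ the field $g$ is an atom of scale $4h'$ at $x_v'$.

Expand the product over $v$ and restrict to the points $x'_v$. Scales and distances have only increased. By (\ref{restr}), the old coefficient $\pi_2(r)^{1/2}\prod h_v^{1/2}$ is thus $\lesssim$ the new one. Multiplying the new ultrametric by a power of two $\lesssim1$ gives (\ref{sep}).
\end{proof}

\subsection{Expansion of the transition density}

Write $q_t(x,y)=p_t(x-y)+\sum_{m\ge1}p^{(m)}_t(x,y)$ for the Duhamel series (\ref{duh}). Its $m$-th term has degree $m$ in $\beta$. Lemma \ref{heat} in the Appendix represents and bounds $p_t^{(m)}$ and two variants of it. In particular, for $t\lesssim1$,
\begin{equation}\label{qp}
|q_t(x,y)-p_t(x-y)|\le C\eps t^{(1+s)/2}p_{2t}(x-y).
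\end{equation}

\begin{lemma}\label{chains}
Let $\eps^C\le t\lesssim1$ and let $U$ be one of the quantities of degree $m$ in Lemma \ref{heat}. Up to a negligible error, $t^{d/2}U$ is a sum of terms
$$\pi_2(r')^{1/2}\pi_2(r'')^{1/2}\,\EE\Big[\xi\prod_{j=1}^m[\psi_j]\Big],\qquad|\xi|\lesssim1.$$
Here $r',r''$ are chains with $m$ non-root points in total and with edges at most $2\sqrt t$. The bumps are centred at two independent configurations, $r'$-spread about $x$ and $r''$-spread about $y$.
\end{lemma}

\begin{proof}
Start from the representation (\ref{rep}). The region where $|x_j-x_{j+1}|>\sqrt{u_j}\log(1/\eps)$ for some $j$ is negligible, by the Gaussian tails. So is the region where some $u_j<\eps^{C'}$, for large $C'$, because $\kappa>0$ in (\ref{dir}). Split the rest according to scales $\rho_j$ with $\rho_j/2<\sqrt{u_j}\le\rho_j$.

On one such piece let $\rho_i$ be the largest scale, so that $\rho_i$ is of order $\sqrt t$. Then $t^{d/2}p_{2u_i}\le C$, and the integral of $\sqrt t\prod_ju_j^{-1/2}$ over the piece is at most $C\prod_{j\ne i}\rho_j$. The other Gaussian factors are $\lesssim$ the uniform densities on balls of radii $\rho_j\log(1/\eps)$. They generate a chain $x_1,\dots,x_i$ from $x$ and a chain $x_m,\dots,x_{i+1}$ from $y$.

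Up to a constant factor, $\psi_j$ is a bump of scale $\rho_{j-1}\wedge\rho_j$. The coefficient of $\prod_j[\psi_j]$ is therefore
$$\lesssim\prod_{j\ne i}\rho_j\prod_{j=1}^m(\rho_{j-1}\wedge\rho_j)^{-1/2}.$$
By (\ref{chain}) and the maximality of $\rho_i$, this product equals $\pi_2(r')^{1/2}\pi_2(r'')^{1/2}$.
\end{proof}

\subsection{Measuring the drift on a bridge}

We need a statistic that measures $\beta$ even when the end point of the path is given, since that point will influence later measurements. Fix a smooth $\chi$ supported in $[1/4,1/2]$ with $\int\chi=2$. Let $g$ be an atom of scale $h$ at $x$, and put $\tau=h^2$ and $\chi_t=\tau^{-1}\chi(t/\tau)$. For $|y-x|\le h$ define
\begin{gather*}
\alpha_t(\zeta)=\frac{y-\zeta}{\tau-t},\qquad\phi_t=\tfrac12\chi_t\Delta g-\dot\chi_tg-\chi_t(\dv g)\alpha_t,\\
F_t(\zeta)=\frac{\phi_t(\zeta)}{p_t(\zeta-x)p_{\tau-t}(y-\zeta)}.
\end{gather*}
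Thus $\alpha$ is the drift of the Brownian bridge to $y$, and
\begin{equation}\label{Fb}
|F|+h|\nabla F|+h^2|\partial_tF|\le Ch^{d-2}.
\end{equation}
For a path with $X_0=x$ put
$$M(g)=h^{1/2}k_h(y-x)\int_0^\tau F_t(X_t)\cdot\big(dX_t-\alpha_t(X_t)dt\big)\quad\text{evaluated at }y=X_\tau.$$
The integrals are limits of left-point dyadic Riemann sums, and $M(g)=0$ if $|X_\tau-x|>h$.

\begin{lemma}\label{bridge}
(i) We have $E^x_\beta[M(g)^2|X_\tau]\lesssim1/h$. Using Riemann sums of mesh $2^{-j}\tau$ changes $M(g)$ by $\lesssim h^{-1/2}2^{-j/4}$ in conditional $L^2$-norm.

(ii) We have $E^x_\beta[M(g)|X_\tau=y]=k_h(y-x)m(x,y)/q_\tau(x,y)$, where, up to a negligible error,
$$m(x,y)=[\Delta g]+h^{-1/2}\Sigma.$$
Here $\Sigma$ is a sum of terms as in Lemma \ref{chains}, each with up to four chains and at least two bumps. The chains have edges at most $2h$. They are rooted at $x$, at $y$, or at a point $\zeta$ uniform on $B(x,h)$. Both $m$ and the conditional mean are $\lesssim\eps$.
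\end{lemma}

\begin{proof}
(i) By (\ref{qp}), an increment of $X$ over a time $\eta$ has conditional mean at most $C\eps\eta^{1+s/2}$ and conditional second moment at most $C\eta$. Fix $y$, and let $R_j$ be the Riemann sum for $\int F\cdot dX$ with mesh $\eta=2^{-j}\tau$, so that $R_0=0$. The difference $R_{j+1}-R_j$ has $2^j$ terms. Each is an increment of $F_t(X_t)$, of $L^2$-norm at most $Ch^{d-2}2^{-j/2}$, multiplied by the next increment of $X$. Split the latter into its conditional mean and a martingale difference. This gives
\begin{equation}\label{riem}
\|R_{j+1}-R_j\|_{L^2}\le Ch^{d-2}2^{-j/2}\big(2^j\eps\eta^{1+s/2}+2^{j/2}\eta^{1/2}\big)\lesssim h^{d-1}2^{-j/4}.
\end{equation}
The same bound for the $dt$-integral follows directly from (\ref{Fb}). Only times $t\le\tau/2$ are involved. Conditioning on $X_\tau=y$ multiplies their law by $q_{\tau/2}(X_{\tau/2},y)/q_\tau(x,y)$, which is bounded by (\ref{qp}). Summing over $j$ proves (i).

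(ii) The process $q_{\tau-t}(X_t,y)$ is a martingale with differential $\nabla q_{\tau-t}(X_t,y)\cdot dW_t$. It\^o's product rule gives the stated formula with
$$m(x,y)=h^{1/2}\iint q_t(x,\zeta)\,F_t(\zeta)\cdot\big(\beta(\zeta)-\alpha_t(\zeta)+\nabla_\zeta\big)q_{\tau-t}(\zeta,y)\,d\zeta\,dt.$$
Insert the Duhamel series. Since $(\nabla_\zeta-\alpha_t)p_{\tau-t}(y-\zeta)=0$, there is no term of degree zero. The term of degree one is
$$h^{1/2}\iint\phi\cdot(\beta+\nabla w),\qquad w_t(\zeta)=p^{(1)}_{\tau-t}(\zeta,y)/p_{\tau-t}(y-\zeta).$$
Let $\mathcal L=\partial_t+\frac12\Delta+\alpha\cdot\nabla$. The backward equation for $p^{(1)}$ gives $\mathcal Lw=-\beta\cdot\alpha$. By construction $\dv\phi=\mathcal L^*(\chi_t\dv g)$. Therefore
$$\iint\phi\cdot\nabla w=\iint\chi_t(\dv g)\,\beta\cdot\alpha,\qquad\iint\phi\cdot\beta=\langle\beta,\Delta g\rangle-\iint\chi_t(\dv g)\,\beta\cdot\alpha.$$
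The term of degree one is thus exactly $[\Delta g]$.

Consider a term of higher degree without the explicit factor $\beta(\zeta)$. The variables $(\zeta,t)$ range over a set of volume $Ch^{d+2}$, and $|\alpha|\le C/h$ there. Apply (\ref{Fb}), and apply Lemma \ref{chains} to each transition factor of positive degree. The resulting prefactor is $h^{1/2}h^{d+2}h^{d-2}h^{-2d-1}=h^{-1/2}$. A term containing $\beta(\zeta)$ is $Ch^{1/2}h^{d-1}U$, with $U$ of type (c) in Lemma \ref{heat} for the time $\tau$. Lemma \ref{chains} again gives the prefactor $h^{-1/2}$.

By Lemma \ref{heat}, the terms of degree $j>N'$ contribute at most $h^{-1/2}\sum_{j>N'}(C\eps h^{1+s})^j$, which is negligible. Finally, a non-empty chain with edges at most $2h$ has $\pi_2\lesssim h$. So $|m|\lesssim\eps$, and $k_h(y-x)/q_\tau(x,y)\le C$ by (\ref{qp}).
\end{proof}

\subsection{Estimating a diagram to leading order}

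\begin{lemma}\label{lead}
Let $D$ be an atomic diagram of degree $n\ge1$ at $z$. There is a statistic $Z_D$ of the path up to a time $\lesssim1$, linear in the weight $\xi$, such that $E^z_\beta Z_D^2\lesssim1$ and $|E^z_\beta Z_D|\lesssim\eps^n$. Up to a negligible error, $E^z_\beta Z_D-D(\beta)$ is a sum of diagrams at $z$ of degree at least $n+1$, whose weights contain $\xi$ as a factor.
\end{lemma}

\begin{proof}
Enumerate $V$ so that $r$ is a chain with edges $\rho_1,\dots,\rho_n$. By (\ref{sep}), $h_i\le\rho_i\wedge\rho_{i+1}$. Let $f\lesssim\prod_i\rho_i^{-d}$ be the density of $(x_1,\dots,x_n)$.

\smallskip\noindent\emph{Step 1: choice of times.}
A \emph{schedule} $t=(t_1,\dots,t_n)$ consists of multiples $t_i$ of $h_i^2$ whose gaps
$$\delta_i=t_i-t_{i-1}-h_{i-1}^2\qquad(t_0=h_0=0)$$
lie in $[\rho_i^2,2\rho_i^2)$. Given $t_{i-1}$ there are exactly $\rho_i^2/h_i^2$ choices of $t_i$. Put $I_i(t)=(t_i,t_i+h_i^2)$. We claim that there is a set $\mathcal S$, containing a fraction at least $(n+1)^{-n^2}$ of all schedules, such that
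\begin{equation}\label{disj}
t,t'\in\mathcal S,\quad I_i(t)\cap I_j(t')\ne\emptyset\quad\Longrightarrow\quad i=j\text{ and }t_i=t_i'.
\end{equation}
Colour the dyadic intervals of lengths $h_1^2,\dots,h_n^2$ independently and uniformly with colours $0,\dots,n$. Keep $t$ if each $I_i(t)$ has colour $i$ and all longer coloured intervals containing it have colour $0$. The $I_i(t)$ are disjoint, so these requirements are consistent, and there are at most $n^2$ of them. Some colouring thus keeps the stated fraction. Overlapping dyadic intervals are nested, which gives (\ref{disj}).

\smallskip\noindent\emph{Step 2: the statistic.}
For a schedule $t$ put $x_i=X_{t_i}$, $y_i=X_{t_i+h_i^2}$ and $y_0=z$. Let $M_i$ be the statistic of Lemma \ref{bridge}, computed on $I_i(t)$. Define
$$Z_t=\pi_2(r)^{1/2}\frac{f(x)}{\prod_ip_{\delta_i}(x_i-y_{i-1})}\,\EE\Big[\xi\prod_iM_i(g_i)\Big|x\Big],\qquad Z_D=\frac1{|\mathcal S|}\sum_{t\in\mathcal S}Z_t.$$
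Here the path is held fixed, and $(\xi,g_1,\dots,g_n)$ is integrated against its conditional law given that the points of the diagram equal $x$. If $Z_t\ne0$ then $|x_i-y_{i-1}|\le2\rho_i$ for all $i$, so the fraction is $\lesssim1$.

\smallskip\noindent\emph{Step 3: second moment.}
Given all $x_i$ and $y_i$, the pieces of path on the $I_i(t)$ are independent bridges. Split each $M_i$ into its conditional mean and a centred part. Then $Z_t=\sum_{A\subset V}Z_t^A$, where $A$ is the set of indices at which the centred part is taken. By Lemma \ref{bridge} and Minkowski's inequality,
$$E^z_\beta(Z_t^A)^2\lesssim\pi_2(r)\prod_{i\in A}h_i^{-1}.$$
Suppose $t,t'\in\mathcal S$ and $t_i\ne t_i'$ for some $i\in A$. By (\ref{disj}), everything in $Z^A_tZ^A_{t'}$ except the centred part of $M_i$ on $I_i(t)$ is determined by the path outside $I_i(t)$. Hence $E_\beta^zZ_t^AZ_{t'}^A=0$.

It remains to count the schedules that agree on $A$. For $i\in A$ let $i^-$ be its predecessor in $A\cup\{0\}$, and put $\sigma_i=r(i^-,i)$. Choose $j\in(i^-,i]$ with $\rho_j=\sigma_i$. In a uniformly random schedule, given $t_1,\dots,t_{i^-}$, each value of $t_j$ has probability at most $h_j^2/\sigma_i^2$. A value of $t_{j+1}$ can be reached from at most $\rho_{j+1}^2/h_j^2$ values of $t_j$, each time with probability $h_{j+1}^2/\rho_{j+1}^2$. So it has probability at most $h_{j+1}^2/\sigma_i^2$. By induction, each value of $t_i$ has probability at most $h_i^2/\sigma_i^2$. Consequently,
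$$E^z_\beta\Big(\frac1{|\mathcal S|}\sum_{t\in\mathcal S}Z_t^A\Big)^2\lesssim\pi_2(r)\prod_{i\in A}\frac{h_i}{\sigma_i^2}\le\frac{\pi_2(r)}{\pi_2(r_A)}\lesssim1.$$
The middle inequality uses (\ref{sep}), and (\ref{chain}) for the chain $r_A$, whose edges are the $\sigma_i$. The last one is (\ref{restr}). Summing over $A$ gives $E_\beta^zZ_D^2\lesssim1$.

\smallskip\noindent\emph{Step 4: mean.}
The Markov property and Lemma \ref{bridge} give
\begin{equation}\label{mean}
E^z_\beta Z_D=\pi_2(r)^{1/2}\,\EE\Big[\xi\prod_{i=1}^n\frac{q_{\delta_i}(y_{i-1},x_i)}{p_{\delta_i}(x_i-y_{i-1})}\,m_i(x_i,y_i)\Big].
\end{equation}
Now $x$ is the configuration of the diagram and $t$ is uniform on $\mathcal S$. The point $y_i$ has density $k_{h_i}(\cdot-x_i)$, and we glue it to $x_i$ at distance $h_i$. The bound $|E_\beta^zZ_D|\lesssim\eps^n$ follows from (\ref{qp}) and $|m_i|\lesssim\eps$.

Up to a negligible error, each ratio in (\ref{mean}) is $1$ plus a sum of terms from Lemma \ref{chains}. Expand each $m_i$ by Lemma \ref{bridge}, gluing its point $\zeta$ to $x_i$ at distance $h_i$, and multiply out. The product of the leading terms is $D(\beta)$. Every other term contains at least $n+1$ bumps.

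Fix such a term, and let $V_0$ be the set of $i$ for which a non-leading term of $m_i$ was chosen. All points arise by gluing, so the centres of the bumps are spread for the restriction $\tilde r$ of the glued ultrametric to these centres. Apart from a weight, the squared coefficient of the term is
$$\Pi=\pi_2(r)\prod_{i\in V_0}h_i^{-1}\prod_{r'}\pi_2(r'),$$
where $r'$ runs over the new chains. The term is a diagram once we show that $\Pi\le C\pi_2(\tilde r)$.

For $i\notin V_0$ put $i^*=i$. For $i\in V_0$ let $i^*$ be the first point of some non-empty chain in the chosen term of $m_i$. Enumerate the centres starting with $1^*,\dots,n^*$, and continue chain by chain. Gluing gives $\tilde r(i^*,j^*)\ge r(i,j)$ and $\tilde r(i^*,o)\ge r(i,o)$. So the first $n$ factors of $\pi_2(\tilde r)$ have product at least $\pi_2(r)$. By (G), each later point contributes at least its factor in its own chain. The only factors of $\prod_{r'}\pi_2(r')$ left over are those of the points $i^*$, $i\in V_0$, and these are at most $2h_i$. Hence $\Pi\le2^n\pi_2(\tilde r)$.
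\end{proof}

\subsection{Proof of Proposition \ref{key}}

It suffices to estimate $e\cdot\theta(x)$ for a coordinate vector $e$. Start from
$$Z_0=\int_0^1F_t(X_t)\cdot dX_t,\qquad F_t(\zeta)=\frac{\chi(t)k(\zeta-x)}{2p_t(\zeta-z)}\,e.$$
As in (\ref{riem}), $E_\beta^zZ_0^2\lesssim1$. Moreover,
$$E^z_\beta Z_0=\iint F_t(\zeta)\cdot\beta(\zeta)\,q_t(z,\zeta)\,d\zeta\,dt=e\cdot\theta(x)+C\sum_{m\ge2}\int U_m(z,y)\,dy.$$
Here $U_m$ is of type (c) in Lemma \ref{heat} for the time $1$, with $F/C$ in the last position. The range $|y-z|>\log(1/\eps)$ and the terms with large $m$ are negligible. Regard $y$ as a uniform point glued to the root. By Lemma \ref{chains} and (G), the bias of $Z_0$ is a sum of diagrams of degree at least two, up to a negligible error.

We allow weights to contain factors $\langle\theta,\eta\rangle$ as in Lemma \ref{atoms}. The \emph{total degree} is the degree plus the number of such factors. Suppose first that $\theta$ is known, and that the current bias is a sum of diagrams of total degree at least $j$. Write it as a sum of atomic diagrams $D$ by Lemma \ref{atoms}, and subtract the statistics $Z_D$ of Lemma \ref{lead}. For degree zero take $Z_D=D$, which is a known number. The new bias is a sum of diagrams of total degree at least $j+1$, up to a negligible error. After fewer than $N$ rounds it is $\lesssim\eps^N$. Choose $R$ and $\tau_0$ to cover all supports and times that have occurred.

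Now replace $\theta$ by $\vartheta$ in all weights, and call the resulting statistic $S(\vartheta)$. By Lemma \ref{lead}, $E^z_\beta S(\vartheta)^2\lesssim1$ whenever $\|\vartheta\|\le1$. The function $H(\vartheta)=E^z_\beta S(\vartheta)$ is $E_\beta^zZ_0$ plus a sum of $m$-linear forms in $\vartheta$, each of norm $\lesssim\eps^n$ with $n+m\ge2$. So on any ball of radius $\lesssim\eps$ about $0$, its first derivative is $\lesssim\eps$ and its second derivative is $\lesssim1$. Also $|H(\theta)-e\cdot\theta(x)|\lesssim\eps^N$.

Choose $\eps\le\eps'\lesssim\eps$ such that $\|\theta\|\le\eps'$ on $\mathcal B_\eps$, and let $G$ be the derivative of $H$ at $\theta$. For $\|\vartheta\|\le2\eps'$ the assertion is Taylor's formula. For $\|\vartheta\|>2\eps'$ use $S(0)$ instead. In that case $\|\vartheta-\theta\|\ge\eps$, and both $H(0)-H(\theta)$ and $G(\vartheta-\theta)$ are $\lesssim\eps\|\vartheta-\theta\|$, as required.

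Finally, replace all time integrals by dyadic Riemann sums. All scales are at least $\eps^C$. By Lemma \ref{bridge}(i), (\ref{riem}) and the conditional independence of the bridges, a mesh that is a large fixed power of $\eps$ changes $S$ by at most $\eps^N$ in $L^2$. \qed

\medskip
The same recursion applies to other targets.

\begin{lemma}\label{general}
In Proposition \ref{key}, $\theta(x)$ may be replaced by any sum of diagrams at $z$. The map $G$ then has norm $\lesssim1$, and the error bound becomes $\eps^N+\|\vartheta-\theta\|^2$.
\end{lemma}

\begin{proof}
Start the recursion from $Z_0=0$. The first two derivatives of $H$ are $\lesssim1$ on the unit ball, and we use $S(0)$ when $\|\vartheta\|>1$.
\end{proof}

\section{Proofs for Section \ref{invsec}}

We prove Theorem \ref{entropy}. By Proposition \ref{law} we may again assume that $b$ is smooth. We use the notation of Section \ref{pfmain} with $\ell=\ell_0$, and put $\mu=\mu_b(\ell\,\cdot)$ and $\nu=p_1*\mu$. Both take values in a fixed interval $[1/C,C]$. Invariance gives
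$$\mu(y)=\nu(y)+\int\mu(x)\big(q_1(x,y)-p_1(x-y)\big)dx.$$
By (\ref{qp}), the integral operator has norm $\lesssim\eps$ on $L^\infty$. Iterate this identity $N$ times, restrict each integral to $|x-y|\le\log(1/\eps)$, and apply Lemma \ref{chains}. Insert the result into the Taylor expansion of $\Psi$ at $\nu(y)$ of order $N$, and average over $y$ in a unit cube $Q$. We obtain
$$\Big|\int_Q\Psi(\mu)-F_Q(\beta,\nu)\Big|\lesssim\eps^N.$$
Each term of $F_Q$ consists of chains glued to $y$ and to the successive integration points. Each of these points is uniform on a set of diameter $\lesssim1$ and volume at least one. By (G), $F_Q$ is a sum of diagrams at any given $z\in Q$.

The weights depend on $\nu$ through a smooth function of its values at those points. We extend that function from arguments in $[1/C,C]$ to a smooth compactly supported one. Then $F_Q(\beta,\nu')$ is a sum of diagrams for any $\nu'$, and Taylor's formula gives
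\begin{equation}\label{tay}
|F_Q(\beta,\nu')-F_Q(\beta,\nu)-G_Q(\nu'-\nu)|\lesssim\|\nu'-\nu\|^2.
\end{equation}
The norm is that of $L^2$ on a ball of radius $\lesssim1$ around $Q$, and $G_Q$ is linear with norm $\lesssim1$.

In the original coordinates, $\nu$ is $\nu_b=p_{\ell^2}*\mu_b$. Estimate it from a further epoch, by averaging the periodisation of $p_{\ell^2}(\cdot-X_j)$ over integer times $j$. This estimator $\hat\nu_b$ is unbiased. By geometric mixing its pointwise variance is $\lesssim(T\ell^d)^{-1}\lesssim T^{-1/2}$, and $\operatorname{Var}\langle f,\hat\nu_b\rangle\lesssim\|f\|_{L^2(\T^d)}^2/T$. Put $\hat\nu=\hat\nu_b(\ell\,\cdot)$, multiply (\ref{tay}) by $\ell^d$ and sum over $Q$. The linear terms add up to $\langle f,\hat\nu_b-\nu_b\rangle$ with $\|f\|_{L^2(\T^d)}\lesssim1$. Hence
$$E\Big|\ell^d\sum_QF_Q(\beta,\hat\nu)-\int_{\T^d}\Psi(\mu_b)\Big|\lesssim T^{-1/2}.$$

In one last epoch, estimate $F_Q(\beta,\hat\nu)$ by averaging the statistic of Lemma \ref{general}, with $\vartheta=\vartheta_{2N}$, over $n\gtrsim T\ell^{d-2}$ blocks of $Q$. Let $\hat\Psi_T$ be $\ell^d$ times the sum of these estimates, and decompose its error as in (\ref{step}). The martingale part is $\lesssim\ell^{d/2}n^{-1/2}$ in mean absolute value. So is the linear part, by (\ref{ej}) and independence. The remainder is $\lesssim1/n$ by (\ref{aj}). All three are $\lesssim T^{-1/2}$, and Markov's inequality completes the proof. \qed

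\section{Appendix: Some facts on the heat kernels involved}

For a smooth periodic drift $\beta$, iterating Duhamel's formula gives the transition density as $q_t(x,y)=p_t(x-y)+\sum_{m\ge1}p_t^{(m)}(x,y)$, where
\begin{equation}\label{duh}
p^{(m)}_t(x,y)=\int_{u_0+\dots+u_m=t}\int p_{u_0}(x-z_1)\prod_{j=1}^m\beta(z_j)\cdot\nabla p_{u_j}(z_j-z_{j+1})\,dz\,du
\end{equation}
with $u_j>0$ and $z_{m+1}=y$.

\begin{lemma}\label{heat}
Let $-1/2<s<0$, $\kappa=s+1/2$ and $m\ge1$. Let $U$ be one of the following:
\begin{itemize}
\item[(a)] $p_t^{(m)}(x,y)$;
\item[(b)] $\sqrt t\,\partial_{x_i}p_t^{(m)}(x,y)$;
\item[(c)] the integral (\ref{duh}) with one factor $\nabla p_{u_j}(z_j-z_{j+1})$ replaced by $F(u,z_j)p_{u_j}(z_j-z_{j+1})$, where $F$ is smooth and $|F|+\sqrt t|\nabla_zF|\le t^{-1/2}$.
\end{itemize}
Then, with $x_0=x$ and $x_{m+1}=y$,
\begin{equation}\label{rep}
U=C^m\sqrt t\int_{u_0+\dots+u_m=t}\int\prod_{j=0}^m\frac{p_{2u_j}(x_j-x_{j+1})}{\sqrt{u_j}}\ \EE\Big[\prod_{j=1}^m\langle\beta,\psi_j\rangle\Big]dx_1\cdots dx_m\,du.
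\end{equation}
Here $\psi_j$ is a random bump at $x_j$ of scale $h_j=(u_{j-1}\wedge u_j)^{1/2}$, which does not depend on $\beta$. If $|\langle\beta,\psi\rangle|\le ah^s$ for all bumps of scale $h\le\sqrt t$, then
$$|U|\le\frac{(Cat^{(1+s)/2})^m}{\Gamma((m+1)\kappa)}\,p_{2t}(x-y).$$
The constants depend only on $d$ and $s$.
\end{lemma}

\begin{proof}
For $0<j<m$ put $u_j'=u_j/2$ and write
$$\nabla p_{u_j}(z_j-z_{j+1})=\int\nabla p_{u_j'}(z_j-w_j)p_{u'_j}(w_j-z_{j+1})\,dw_j.$$
Put $u_0'=u_0$, $u_m'=u_m$, $w_0=x$ and $w_m=y$. Insert also $1=\int k_{h_j}(z_j-x_j)dx_j$ for each $j$. For fixed $u$, $w$ and $x_1,\dots,x_m$, the $z$-integral in (\ref{duh}) now factorises. Its $j$-th factor tests $\beta$ against
$$z\mapsto k_{h_j}(z-x_j)\,p_{u'_{j-1}}(w_{j-1}-z)\,\nabla p_{u_j'}(z-w_j).$$
For $|z-x_j|\le\sqrt{2u}$ and $i\le2$ one has $|\nabla^ip_u(z-w)|\le Cu^{-i/2}p_{2u}(x_j-w)$. So this function is a bump of scale $h_j$ at $x_j$, multiplied by
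$$Cu_j^{-1/2}p_{2u'_{j-1}}(w_{j-1}-x_j)\,p_{2u_j'}(x_j-w_j).$$
Integrating the Gaussian factors over $w$ gives $\prod_jp_{2u_j}(x_j-x_{j+1})$, and normalising them defines $\EE$.

Case (c) is the same, since $t^{-1/2}\le u_j^{-1/2}$. In case (b) the first test function carries a further factor $(t/u_0)^{1/2}$. This factor is at least one, so it can be inserted in the other cases by shrinking $\psi_1$. This proves (\ref{rep}).

For the bound put $v_j=u_j/t$. Since $s<0$ we have $h_j^s\le t^{s/2}(v_{j-1}v_j)^{s/2}$. The $x$-integrals give $p_{2t}(x-y)$, and the $u$-integral is at most $(at^{(1+s)/2})^m$ times
\begin{equation}\label{dir}
\int_{v_0+\dots+v_m=1}\prod_{j=0}^mv_j^{\kappa-1}dv=\frac{\Gamma(\kappa)^{m+1}}{\Gamma((m+1)\kappa)}.\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Proposition \ref{law}]
We may assume $s<0$. For smooth $b\in\Theta_s(B)$, Lemma \ref{heat} and (\ref{pair}) give $|q_t(x,y)-p_t(x-y)|\le Ct^{(1+s)/2}p_{2t}(x-y)$ for $t\le1$. Thus $q_t\le Cp_{2t}$, and $q_t\ge p_t/2$ when $|x-y|\le\sqrt t$ and $t$ is small. Chaining a bounded number of such steps gives $q_1(x,y)\ge1/C$ for $|x-y|\le\sqrt d$. The stated bounds on $\T^d$ follow by periodisation and the semigroup property.

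For general $b$ we have $b^{(m)}\to b$ in $C^{s'}$ for $-1/2<s'<s$. The representation (\ref{rep}) is multilinear in the drift. So the densities for $b^{(m)}$, divided by $p_{2t}$, converge uniformly for $t\le1$. The limits inherit the above bounds and the Chapman--Kolmogorov equations, which also extend the convergence to $t>1$. The Gaussian upper bound gives continuous paths. The assertions on $\mu_b$ follow from Doeblin's theorem and the uniform convergence of $q_1$ on $\T^d$.
\end{proof}

\end{document}
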